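# When does a quantum walk on a sparse random network mix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Earlier bounds on the quantum mixing time of sparse Erdős–Rényi networks are polynomial in the number of nodes $n$ and require mean degree $d\ge\log^8 n$. We determine the mixing time, with its constant, whenever $d=n^{o(1)}$ diverges, however slowly. Let the Hamiltonian be the adjacency matrix divided by $\sqrt d$, and put $L=\log n/\log d$. With probability tending to one, the following holds at every time $L/2\le T\le\infty$: for all but $o(n)$ starting nodes, the distance of the time-averaged distribution from uniform equals, up to $o(1)$, the mass that the semicircle law gives to $[-L/T,L/T]$. We also find the corresponding profile for every initial state that is chosen independently of the network and is asymptotically orthogonal to the uniform superposition. Throughout the wider range $1\ll d\ll n$, the mixing time from a random node is of order $L$.

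---

A quantum walk does not converge, but its distribution at a uniformly random time in $[0,T]$ does. The time that this takes is the *quantum mixing time* of Aharonov, Ambainis, Kempe and Vazirani [1]. Chakraborty, Luh and Roland [2] asked how large it is on the random network $G(n,p)$. They bounded it by a sum of inverse eigenvalue gaps, obtaining a polynomial in $n$ when $np\ge\log^8n$. Simulations suggest much faster convergence [3], and a classical walk from a typical node of the giant component mixes in logarithmic time even at constant mean degree [4].

Known spectral results do not settle the question. Local laws hold for polylogarithmic degrees and somewhat below the connectivity threshold [5–7], and bulk eigenvalue universality has recently been obtained for diverging degree [8]. The limiting Galton–Watson tree has absolutely continuous spectrum at large degree [9], but it describes the walk only until the wave meets cycles. Quantum ergodicity and eigenstate thermalization [10–12] concern observables that do not depend on the evolved state. Total variation distance asks for the worst observable for each starting node, at all later times.

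In this letter we find the whole mixing profile. The proof uses no information about eigenvalue gaps, and it works far below the connectivity threshold.

*Mixing of quantum walks:* Let $A$ be the adjacency matrix of $G=G(n,p)$, and set
$$d=np,\qquad H=A/\sqrt d,\qquad U_t=e^{-itH},\qquad L=\log n/\log d .$$
The time-averaged distribution from a node $x$, and its distance from uniform, are
$$P_T(x,y)=\frac1T\int_0^T|U_t(y,x)|^2\,dt,\qquad \Delta_T(x)=\frac12\sum_y\Big|P_T(x,y)-\frac1n\Big|.$$
The limit $T\to\infty$ defines $P_\infty$. For a general initial state $\psi$ we define $\Delta_T(\psi)$ in the same way.

Sparse networks have isolated nodes, so we average over the start. For fixed $\epsilon\in(0,1)$, let
$$T_{\rm mix}(\epsilon)=\inf\Big\{T_0:\ \frac1n\sum_x\|P_T(x,\cdot)-P_\infty(x,\cdot)\|_{\rm TV}\le\epsilon\ \text{ for all }T\ge T_0\Big\}.$$

Let $\mu$ be the semicircle law on $[-2,2]$. Its density is $\varrho=v/2\pi$, where $v(\lambda)=\sqrt{4-\lambda^2}$. Put
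$$F(a)=\mu([-a,a]),\qquad F(a)=0\ \text{ for }a\le0 .$$

*Mixing time of quantum walks on sparse $G(n,p)$:* Our main result is the following.

**Theorem 1.** *Suppose that $d\to\infty$ and $d=n^{o(1)}$. Then, in probability,*
$$\sup_{L/2\le T\le\infty}\ \frac1n\sum_x\big|\Delta_T(x)-F(L/T)\big|\longrightarrow0 .$$
*Consequently $T_{\rm mix}(\epsilon)/L\to1/F^{-1}(\epsilon)$ in probability.*

The profile starts from $1$ at $T=L/2$ and decays like $2L/\pi T$, so there is no cutoff.

Since $d$ may diverge arbitrarily slowly, the theorem also applies to large constant degree in the following sense. For each $\epsilon>0$ there is $d_0$ such that, whenever $d_0\le d\le n^{1/d_0}$, the supremum is at most $\epsilon$ with probability at least $1-\epsilon$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\psi\in\mathbb C^n$ be deterministic unit vectors with $n^{-1/2}\sum_x\psi_x\to0$. Put $L_x=\log_d(n|\psi_x|^2)$. Then*
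$$\sup_{L/2\le T\le\infty}\ \mathbb E\,\Big|\Delta_T(\psi)-\sum_x|\psi_x|^2F(L_x/T)\Big|\longrightarrow0 .$$

Within this class of states the phases of $\psi$ are irrelevant, and a single node is the slowest start.

**Theorem 3.** *Suppose only that $d\to\infty$ and $p\to0$. Then $\frac1n\sum_x\Delta_\infty(x)\to0$ in probability, and $T_{\rm mix}(\epsilon)/L$ is bounded away from $0$ and $\infty$ in probability.*

Reference [2] uses the Hamiltonian $A/d$, which multiplies all times by $\sqrt d$. The table compares the results in those units, for fixed $\epsilon$ and $c>0$.

| Mean degree | Upper bound of [2] | Mixing time from a random node |
|---|---|---|
| $1\ll d<\log^8n$ | none | $(1+o(1))\sqrt d\,L/F^{-1}(\epsilon)$ |
| $\log^8n\le d=n^{o(1)}$ | $\widetilde O(n^2\sqrt d)$ | $(1+o(1))\sqrt d\,L/F^{-1}(\epsilon)$ |
| $n^c\le d<n^{2/3}$ | $\widetilde O(n^2\sqrt d)$ | $\Theta(\sqrt d)$ |
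| $n^{2/3}\le d\ll n$ | $\widetilde O(n^2/\sqrt d)$ | $\Theta(\sqrt d)$ |

Heuristically, the part of the wave with energy $\lambda$ travels at speed $v(\lambda)$, and each step divides its intensity by $d$. It therefore remains concentrated on a small set until time $L/v$. This predicts the distance
$$\int\min\Big(1,\frac{L}{Tv}\Big)d\mu=F(L/T).\tag{1}$$
Both sides of (1) equal the fraction of a disc of radius $2$ that lies in a central strip of half-width $L/T$.

The proof, given in the Supplemental Material, has three parts.

1. On most edges leaving a node of high intensity, the wave is outgoing. This holds only up to an error $o(1)$, which is too large to iterate over $L$ steps. We insert it once into the exact conservation law for the probability current, tested against a function of the logarithm of the intensity. This gives the mass of the concentrated part.
2. The distribution from a node is close to the average of the distributions from its neighbours in the network with that node deleted. A bounded number of such averages flattens the remaining part.
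3. For $T$ of order $n$ or larger, deleting a node is no longer a small perturbation. There $P_T$ is close to a matrix of small trace norm, and the result follows from the result at earlier times.

Node deletion is the cavity method of [13], and current conservation is a familiar tool on trees [14]. We also need a local law, Lemma 4. Its proof uses a multiplicative bootstrap as in [15] and fluctuation averaging as in [5]. We prove the form we need and make no claim of priority for it.

*Discussion:* On sparse random networks, mixing from a typical node is governed by ballistic spreading, and the smallest eigenvalue gaps play no role. We have not determined the exact profile at fixed $d$ or at $d=n^c$. The exceptional starting nodes in Theorem 1 may depend on $T$. Initial states chosen after seeing the network are not covered, and neither are discrete-time walks.

---

# Supplemental Material

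## I. Identities for the deletion of a node

Throughout, $d\to\infty$ and $p\to0$. Unless it is summed over, $x$ is a uniform node independent of $G$. We write $\delta_x$ for its basis vector. Define
$$D(T)=\frac1n\sum_x\Delta_T(x),\qquad X_T(x,\kappa)=\sum_y\Big(P_T(x,y)-\frac\kappa n\Big)_+ .$$
Thus $\Delta_T(x)=X_T(x,1)$. The matrix $P_T$ is symmetric and doubly stochastic, and
$$\|P_T(x,\cdot)-P_{T'}(x,\cdot)\|_{\rm TV}\le1-T/T'\qquad(T\le T').\tag{S1}$$

For $z=\lambda+i\eta$ with $\eta>0$, let $R=(H-z)^{-1}$. Plancherel's identity gives
$$\widetilde P_\eta(x,y):=2\eta\int_0^\infty e^{-2\eta t}|U_t(y,x)|^2dt=\frac\eta\pi\int|R_{xy}|^2d\lambda .\tag{S2}$$
Let $m(z)$ be the root of $m^2+zm+1=0$ in the upper half-plane. Its boundary value on $[-2,2]$ is $m(\lambda)=(-\lambda+iv)/2$, which has modulus one.

A superscript $(y)$ means that node $y$ is deleted, and $R^{(y)}$ is extended by zero. The vector $h=H\delta_y$ is independent of $G^{(y)}$. The Schur complement formulas are
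$$R_{yy}=\frac{-1}{z+\langle h,R^{(y)}h\rangle},\qquad R\delta_y=R_{yy}(\delta_y-R^{(y)}h),\qquad R_{xw}=R^{(y)}_{xw}+\frac{R_{xy}R_{yw}}{R_{yy}}.\tag{S3}$$
With the Ward identity $\eta\|R\delta_y\|^2=\operatorname{Im}R_{yy}$, they give
$$\sum_w|R_{ww}-R^{(y)}_{ww}|\le1/\eta .\tag{S4}$$

Write $h=\bar h+\hat h$ with $\bar h=\mathbb Eh$. Then $\|\bar h\|^2\le p$. For $w\ne y$, the entries $\hat h_w$ are independent and centred, with $\mathbb E\hat h_w^2=(1-p)/n$ and $\mathbb E\hat h_w^4\le1/(dn)$. Let $\mathbb E_y$ denote expectation given $G^{(y)}$. For a vector $g$ and a matrix $B$ determined by $G^{(y)}$,
$$\mathbb E_y|\langle\hat h,g\rangle|^2\le\frac{\|g\|^2}n,\qquad \mathbb E_y\Big|\sum_{w\ne w'}\hat h_w\hat h_{w'}B_{ww'}\Big|^2\le\frac{2\|B\|_{\rm HS}^2}{n^2}.\tag{S5}$$

To treat all times simultaneously, we allow $T$ and $\eta$ to be functions of the isomorphism class of the network and of an independent auxiliary variable. Conditioning on the network then includes that variable. Such a function is *stable* if, for each fixed $j$, deleting $j$ given nodes changes its value with probability $o(1)$. Deterministic parameters are stable. For random parameters, conditions such as $T=o(n)$ are required to hold at a deterministic rate.

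All the lemmas below remain valid after a bounded number of nodes is deleted, keeping $p$ and $d$. This changes $np/d$ only by $O(1/n)$.

## II. Spectral properties of sparse random networks

**Lemma 4 (Local law).** *Fix $\lambda\in(-2,2)$ and let $K\to\infty$ arbitrarily slowly. Then, in probability,*
$$\sup_{K/n\le\eta\le1}\ \frac1n\sum_w\min\big(1,|R_{ww}(z)-m(z)|\big)\to0 .$$

**Proof.** We may assume $K\le d$. Fix $r\in(1,2]$ and a small $\delta>0$. For those $k\ge0$ with $\eta_k=r^{-k}\ge K/n$, put $z_k=\lambda+i\eta_k$ and $N_k=\min(d,n\eta_k)$. For a constant $C_0\ge1$ chosen in Step 1, consider the statements

- $(a_k)$: the average in the lemma, evaluated at $z_k$, is at most $\delta$;
- $(b_k)$: at most $nN_k^{-3}$ nodes have $|R_{ww}(z_k)|>C_0$.

We have $|\partial_\eta R_{ww}|\le\operatorname{Im}R_{ww}/\eta$. So changing $\eta$ by some factor changes $|R_{ww}|$ and $\operatorname{Im}R_{ww}$ by at most that factor. It therefore suffices to prove all the $(a_k)$ with probability $1-o(1)$, and then to let $\delta\to0$ and $r\to1$.

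Let $\Omega_k$ be the event that $(a_j)$ and $(b_j)$ hold for all $j<k$ and that $\sum_w(\deg w-d)^2\le\sqrt K\,dn$. The degree condition fails with probability $O(K^{-1/2})$.

We work at $z=z_k$. All $o(1)$ terms are uniform in $k$ and $y$. On $\Omega_k$, for every $y$:

(i) at least $n/2$ nodes satisfy $c\le\operatorname{Im}R^{(y)}_{ww}\le5$, where $c=c(\lambda)>0$;

(ii) $\frac1n\sum_w\min\big(d,(|R^{(y)}_{ww}|-2C_0)_+\big)=o(1)$.

For $k\ge1$, (i) follows from $(a_{k-1})$ and (S4). For $k=0$, replace $(a_{k-1})$ by Jensen's inequality $\operatorname{Im}R_{ww}\ge(5+\deg w/d)^{-1}$.

For (ii), let $s\ge2C_0$ and take the largest $j\ge1$ with $r^jC_0\le s$. By $(b_{k-j})$, the fraction of nodes with $|R_{ww}|>s$ is at most $d^{-3}+(Ks/2C_0)^{-3}$. If $j>k$, the fraction is zero. Integrate over $2C_0\le s\le2C_0+d$ and use (S4).

*Step 1: large values are unlikely.* Condition on $G^{(y)}$ satisfying (i). Let $B=\operatorname{Im}R^{(y)}$, and let $\xi$ be a centred real Gaussian vector with covariance $B$. Fix a nonzero $1$-Lipschitz function with $0\le\chi(t)\le t^2\mathbf 1_{|t|\le1}$. Since $|1-p+pe^{i\theta}|\le e^{-p(1-p)(1-\cos\theta)}$, for $0<s\le d$ we have
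$$\mathbb E_ye^{-s\langle h,Bh\rangle/2}=\mathbb E_\xi\mathbb E_ye^{i\sqrt s\langle\xi,h\rangle}\le\mathbb E_\xi\exp\Big(-\frac s{4n}\sum_w\chi(\xi_w)\Big).$$
By (i), the mean of $\frac1n\sum_w\chi(\xi_w)$ is at least some $c_1\in(0,1]$. Since $\|B\|\le1/\eta$, this average is an $(n\eta)^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration bounds the right side by $\exp\big(-c_1s/4+s^2/(32n\eta)\big)$.

Take $s=c_1N_k$ and $C_0=10/c_1$. Since $|R_{yy}|\le1/\langle h,Bh\rangle$,
$$\mathbb P\big(|R_{yy}|>C_0/2\ \big|\ G^{(y)}\big)\le e^{-c_1^2N_k/10}.\tag{S6}$$

*Step 2: the quadratic form concentrates.* Let $[\,\cdot\,]$ be radial projection onto the disc of radius $2C_0$. Put $\bar g=\frac1n\sum_w[R_{ww}]$, and define $\bar g^{(y)}$ likewise. By (S4), $|\bar g-\bar g^{(y)}|\le1/K$. We claim that on $\Omega_k$, with probability $1-o(1)$ given $G^{(y)}$,
$$\langle h,R^{(y)}h\rangle=\bar g^{(y)}+o(1).\tag{S7}$$

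By (ii), the set $W=\{w\ne y:|R^{(y)}_{ww}|\le2d\}$ omits $o(n/d)$ nodes. So $h$ is supported in $W$ with probability $1-o(1)$, and we restrict $\hat h$ and $\bar h$ to $W$.

In $\sum_w\hat h_w^2R^{(y)}_{ww}$, the projected entries contribute a term with mean $\bar g^{(y)}+o(1)$ and variance $O(1/d)$. The remainder has mean modulus $o(1)$ by (ii). The off-diagonal part of $\langle\hat h,R^{(y)}\hat h\rangle$ has second moment $O(1/K)$, by (S5), the Ward identity and (ii).

The degree condition gives $\|(H^{(y)}-\sqrt d)\mathbf 1\|^2=O(\sqrt K\,n)$. Hence the spectral component of $\bar h=p\,d^{-1/2}\mathbf 1_W$ in $(-\infty,3]$ has squared norm $O(\sqrt K/n)$. On the other component the resolvent has norm at most $1$. Therefore
$$|\langle\bar h,R^{(y)}\bar h\rangle|\le p+O(K^{-1/2}),\qquad \frac1n\|R^{(y)}\bar h\|^2\le\frac pn+O(K^{-3/2}).$$
With (S5), this proves (S7).

*Step 3: averaging over $y$.* For bounded Lipschitz $f$, put $Y_y=(1-\mathbb E_y)f(R_{yy})$. For $w\ne y$, the variable $(1-\mathbb E_y)f(R^{(w)}_{yy})$ depends only on $G^{(w)}$, so it is orthogonal to $Y_w$. Subtracting it from $Y_y$ and summing over $y$ with (S4) gives
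$$\mathbb E\Big|\frac1n\sum_yY_y\Big|^2\le\frac{C_f}{n\eta}.\tag{S8}$$

*Step 4: the induction.* By (S6) and Markov's inequality, the probability that $\Omega_k$ holds and $(b_k)$ fails is at most $N_k^3e^{-c_1^2N_k/10}$. It is also $O(N_k^6/(n\eta_k))$, by (S6) and by (S8) for a function $f$ between the indicators of $\{|\cdot|>C_0\}$ and $\{|\cdot|>C_0/2\}$. The geometric mean of these two bounds is $O((n\eta_k)^{-1/2})$.

On $\Omega_k$, equations (S3), (S6) and (S7) give $|z+\bar g|\ge1/C_0$ and $\mathbb E_y[R_{yy}]=-(z+\bar g)^{-1}+o(1)$. Fix $\delta'>0$. By (S8), outside probability $O_{\delta'}(1/(n\eta_k))$,
$$|\bar g^2+z\bar g+1|\le\delta' .$$
We have $\operatorname{Im}\bar g\ge0$, while the other root $1/m$ has imaginary part at most $-c$. Hence $\bar g=m+O(\delta')$, and so $\mathbb E_y\min(1,|R_{yy}-m|)=O(\delta')$. For $\delta'$ small enough, a second use of (S8) gives $(a_k)$.

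The failure probabilities sum over $k$ to $O_{r,\delta}(K^{-1/2})$. ∎

Put $\sigma_y=\frac1T\int_0^TU_t^*\delta_y\delta_y^*U_t\,dt$. The time-averaged probability of node $y$ from a state $\psi$ is $\langle\psi,\sigma_y\psi\rangle$.

**Corollary 5.** *For possibly random $\eta$ and $T$ with $\eta\to0$, $n\eta\to\infty$ and $T\to\infty$,*
$$\mathbb E\,\frac1n\sum_y\int\Big|\frac1\pi\operatorname{Im}R_{yy}-\varrho\Big|\,d\lambda\to0,\qquad \mathbb E\,\frac1n\sum_y\|\sigma_y\|_{\rm HS}\to0 .\tag{S9}$$

**Proof.** Both functions in the first integral are probability densities. The integral is therefore $2\int(\varrho-\pi^{-1}\operatorname{Im}R_{yy})_+\,d\lambda$, and Lemma 4 with dominated convergence applies.

For the second claim, choose a deterministic $\eta\ge1/T$ with $\eta\to0$ and $n\eta\to\infty$. Let $\nu_y$ be the spectral measure of $\delta_y$. Then
$$\|\sigma_y\|^2_{\rm HS}=\iint\operatorname{sinc}^2\!\Big(\frac{T(E-E')}2\Big)d\nu_y\,d\nu_y\le C\sup_E\int_{E-\eta}^{E+\eta}\operatorname{Im}R_{yy}\,d\lambda .$$
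The first claim finishes the proof. ∎

## III. Proofs of the estimates on the concentrated part

Define a law $\mathbf Q$ by sampling $G$ and $x$, and then sampling $(\lambda,y)$ with density $\frac\eta\pi|R_{xy}|^2$. This law is symmetric in $x$ and $y$, so $y$ is uniform and independent of $G$.

Suppose $\eta\to0$ and $n\eta\to\infty$. By (S9), the law of $(G,y,\lambda)$ is within $o(1)$ in total variation of the law under which $\lambda\sim\mu$ is independent of $(G,y)$. The same holds for $(G,x,\lambda)$. In particular, $R_{xx}$ and $R_{yy}$ equal $m(\lambda)+o(1)$ in $\mathbf Q$-probability.

Write $u=R\delta_x$, and define the *level* of a node by
$$\ell_y=\log_d\big(n\eta|u_y|^2\big).$$

**Lemma 6 (Large amplitudes are outgoing).** *Let $\eta$ be stable, with $d^2/n\le\eta=o(1)$. Under $\mathbf Q$, let $w$ be a uniform neighbour of $y$. Then, in probability,*
$$\mathbf 1_{\ell_y\ge3}\,\big|\sqrt d\,u_w/u_y+m(\lambda)\big|\to0 .$$

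**Proof.** By (S3),
$$\sqrt d\,\frac{u_w}{u_y}=\sqrt d\,\frac{R^{(y)}_{xw}}{R_{xy}}-R^{(y)}_{ww}-\sqrt d\sum_{w'\ne w}R^{(y)}_{ww'}h_{w'} .$$

The last two terms do not involve $x$. Since $\deg y/d\to1$, we may study them, at a cost $o(1)$ in total variation, under the following law: $\lambda\sim\mu$, the node $w\ne y$ is uniform, the edge $yw$ is present, and all other edges are independent. We may also replace $\eta$ by $\eta(G^{(y)})$.

Then $R^{(y)}_{ww}=m(\lambda)+o(1)$ by Lemma 4. The last term has conditional variance at most $\operatorname{Im}R^{(y)}_{ww}/d$. Its conditional mean is, up to sign, $p(R^{(y)}\mathbf 1)_w-pR^{(y)}_{ww}$. This tends to zero in probability, because
$$\int\frac{p^2}n\|R^{(y)}\mathbf 1\|^2d\lambda\le\frac{\pi p^2}\eta\le\frac\pi n .$$

The first term vanishes if $x=y$. Otherwise, put $g=R^{(y)}\delta_x$ and $B=\{w:n\eta|g_w|^2>d\}$. If $\ell_y\ge3$ and $w\notin B$, the term has modulus at most $d^{-1/2}$. It remains to show that $\mathbf Q(w\in B)\to0$.

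Discard the events $|R_{yy}|>2$, $\deg y<d/2$ and $\eta(G)\ne\eta(G^{(y)})$, which have $\mathbf Q$-probability $o(1)$. By symmetry we may fix $y$. Since $|R_{xy}|=|R_{yy}|\,|\langle h,g\rangle|$, the remaining probability is at most
$$C\,\mathbb E\int\eta\sum_{x\ne y}\Big(|\langle\bar h,g\rangle|^2+|\langle\hat h,g\rangle|^2\,\frac1d\sum_{w\in B}A_{yw}\Big)d\lambda,\qquad \eta=\eta(G^{(y)}).$$
The first part of the integral is $\pi\|\bar h\|^2\le\pi p$. For the second part,
$$\mathbb E_y\,|\langle\hat h,g\rangle|^2A_{yw}\le p\big(\|g\|^2/n+|g_w|^2/d\big),\qquad |B|/n\le\min\big(1,\operatorname{Im}R^{(y)}_{xx}/d\big).$$
Its expectation is therefore at most
$$\mathbb E\int\frac1n\sum_x\operatorname{Im}R^{(y)}_{xx}\Big(\min\big(1,\operatorname{Im}R^{(y)}_{xx}/d\big)+\frac1d\Big)d\lambda,$$
which tends to zero by (S9). ∎

**Lemma 7 (Distribution of the level).** *Let $\eta$ be as in Lemma 6, and let $L\to\infty$. Let $\ell_0\ge7$ be deterministic, with $\ell_0/L\to\alpha\in[0,1)$. Then, in probability,*
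$$q(\ell_0):=\mathbf Q(\ell_y>\ell_0\mid G,x)=\int\big(1-e^{-2(1-\alpha)\eta L/v}\big)\,d\mu+o(1).$$

**Proof.** With probability $1-o(1)$, every set of $k$ nodes with $1\le k\le2n/d^3$ spans fewer than $2k$ edges. Indeed, the expected number of exceptions is at most $\sum_{k\le2n/d^3}(Cd^2k/n)^k=o(1)$.

When $\operatorname{Im}R_{xx}\le2$, the set $S=\{y:\ell_y\ge3\}$ has at most $2n/d^3$ nodes. By repeatedly removing a node of minimum degree, we can orient the edges inside $S$ with out-degrees at most $3$.

Call an ordered pair of neighbours $(y,w)$ *outgoing* if $y\in S$ and $|\sqrt d\,u_w/u_y+m(\lambda)|\le\gamma$. Here $\gamma\to0$ sufficiently slowly. An edge is outgoing in at most one direction.

Given $(G,x,\lambda)$, the law of $y$ under $\mathbf Q$ is $|u_y|^2/\|u\|^2$. Also $\mathbb E|\deg y/d-1|\to0$. Hence Lemma 6 shows that, with $\mathbf Q$-probability $1-o(1)$,
$$\sum_y\Big|\frac{\deg y}d-1\Big||u_y|^2=o(\|u\|^2),\qquad \mathcal B:=\frac1d\sum_{y\in S}|u_y|^2\,\#\{w\sim y:(y,w)\text{ not outgoing}\}=o(\|u\|^2).\tag{S10}$$

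For any real numbers $\varphi_y$, the equation $(H-z)u=\delta_x$ gives the conservation law
$$\sum_{\text{edges }yw}\frac{\varphi_y-\varphi_w}{\sqrt d}\operatorname{Im}(u_y\overline{u_w})=\eta\sum_y(\varphi_x-\varphi_y)|u_y|^2 .\tag{S11}$$
Take $\varphi_y=\phi(\ell_y)$, where $\phi$ is $1$-Lipschitz and vanishes on $(-\infty,6]$. There are three kinds of edges on the left side.

- If $j=\ell_y-\ell_w\ge3$, the edge contributes at most $j\,d^{-(j+1)/2}|u_y|^2\le3d^{-2}|u_y|^2$ in modulus. These edges contribute $o(\|u\|^2)$ in total.
- Any other edge with a nonzero contribution lies inside $S$. Consider those that are outgoing in neither direction. Using the orientation and Cauchy–Schwarz, their total is at most
$$3\sum_{y\to w}\frac{|u_y||u_w|}{\sqrt d}\le3\big(3\|u\|^2\mathcal B\big)^{1/2}=o(\|u\|^2).$$
- An outgoing pair has $\ell_w=\ell_y-1+o(1)$. It contributes $d^{-1}|u_y|^2\big(\tfrac v2[\phi(\ell_y)-\phi(\ell_y-1)]+o(1)\big)$.

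Put $a=2\eta/v$, which tends to zero in probability. Equations (S10) and (S11) now give
$$\sum_y\frac{|u_y|^2}{\|u\|^2}\big[\phi(\ell_y)-\phi(\ell_y-1)+a\phi(\ell_y)\big]=a\phi(\ell_x)+o(1),$$
uniformly in $\phi$. Choose $\phi(\ell)=(1-e^{-a(\ell-b)_+})/a$ with $b\in\{\ell_0-1,\ell_0\}$. The bracket is then $0$ for $\ell_y\le b$ and $1+O(a)$ for $\ell_y\ge b+1$. In between it lies in $[0,1+a]$.

We have $\ell_x=L+\log_d\eta+o(1)$ and $\eta\log\eta\to0$. So, for both choices of $b$, the right side is $1-e^{-a(1-\alpha)L}+o(1)$. The two choices bound $\mathbf Q(\ell_y>\ell_0\mid G,x,\lambda)$ from above and from below. Integrate over $\lambda$ using (S9). ∎

**Lemma 8 (Long times).** *Let $\eta\to0$ be deterministic with $n\eta\to\infty$, and let $\eta T_n\to\infty$. With probability $1-o(1)$, for every $T\ge T_n$ there is a matrix $M$ such that, uniformly in $T$,*
$$\frac1n\sum_{x,y}|P_T(x,y)-M(x,y)|=o(1),\qquad0\le M(x,y)\le C\eta,\qquad\|M\|_{\rm tr}\le Cn\eta .$$

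**Proof.** Write $B=\operatorname{Im}R$. By Plancherel,
$$\frac{2\eta}\pi\int\frac1T\int_0^T|(U_tB)_{xy}|^2\,dt\,d\lambda$$
is $P_T(x,y)$ with its time interval shifted by a random amount of density $\eta e^{-2\eta|s|}$. Each of its rows is therefore within $O(1/(\eta T))$ in $\ell^1$ of the corresponding row of $P_T$.

Define $M(x,y)$ by restricting this integral to $|\lambda|\le2$, $B_{xx}\le2$ and $B_{yy}\le2$. Since $\eta(B^2)_{xx}\le B_{xx}$, the total discarded mass is $o(n)$ by (S9).

Put $b_x=B^{1/2}\delta_x$, so that $\|b_x\|^2=B_{xx}$. Then
$$|(U_tB)_{xy}|^2=\big\langle b_x\otimes b_x,(U_t\otimes\overline{U_t})\,b_y\otimes b_y\big\rangle .$$
On the retained nodes, this matrix has entries at most $4$ and trace norm at most $\sum_xB_{xx}^2\le4n$. Integrating gives both bounds. ∎

**Lemma 9 (Concentrated mass).** *Let $L\to\infty$.*

*(a) Let $T=\tau L$ with $\tau>0$ fixed, and let $\kappa=n^{\alpha+o(1)}\ge d^8$ with $\alpha\in[0,1)$. Then $X_T(x,\kappa)\to F((1-\alpha)/\tau)$ in probability.*

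*(b) If $T$ is stable and $T/L\to\infty$, then $X_T(x,d^8)\to0$ in probability.*

**Proof.** The energies $|\lambda|>2$ have $\mathbf Q$-probability $o(1)$. So (S2) gives, for any set $S$ depending on $(G,x)$,
$$\widetilde P_\eta(x,S)\le q(\ell_0)+2d^{\ell_0}|S|/n+o(1).\tag{S12}$$

(a) Put $\eta_0=L^{-2}$. Let $S_\kappa$ consist of the nodes $y$ at which $P_T(x,y)$ or $\widetilde P_{\eta_0}(x,y)$ exceeds $\kappa/n$. Then $|S_\kappa|\le2n/\kappa$.

Fix $\theta>0$ and take $\eta=\theta/L$. By Cauchy–Schwarz,
$$\eta|R_{xy}|^2\le\int_0^\infty e^{-\eta t}|U_t(y,x)|^2dt\le L^2\widetilde P_{\eta_0}(x,y).$$
Hence $S_\kappa$ contains every node of level above $\log_d(\kappa L^2)$, at every energy. With (S12), this gives
$$q\big(\log_d(\kappa L^2)\big)\le\widetilde P_\eta(x,S_\kappa)\le q(\log_d\kappa-1)+o(1).$$

Let $f(s)=\|\mathbf 1_{S_\kappa}U_{sL}\delta_x\|^2\in[0,1]$. Lemma 7 shows that, for every $\theta>0$,
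$$\int_0^\infty e^{-2\theta s}f(s)\,ds\to\int_0^\infty e^{-2\theta s}\,\mu\{vs<1-\alpha\}\,ds$$
in probability. These exponentials span a dense subspace of $L^1(0,\infty)$, so we may replace them by $\mathbf 1_{[0,\tau]}$. By (1), $P_T(x,S_\kappa)\to F((1-\alpha)/\tau)$. The same holds with $d\kappa$ in place of $\kappa$, and
$$P_T(x,S_{d\kappa})-2/d\le X_T(x,\kappa)\le P_T(x,S_\kappa).$$

(b) On the event $T\ge n/d^2$, use Lemma 8 with $\eta=d^3/n$.

On the complementary event, use the stable parameter $\eta=\max(1/T,d^2/n)$. There $P_T\le e^2\widetilde P_\eta$ entrywise. Apply (S12) with $\ell_0=7$ and $S=\{y:P_T(x,y)>d^8/n\}$. Since $\eta L\to0$, Lemma 7 gives $q(7)\to0$. ∎

## IV. Flattening of the remaining part

**Lemma 10.** *Let $T$ be stable, with $T\to\infty$ and $T=o(n)$. For every deterministic $\kappa\ge1$,*
$$\mathbb E\,X_T\big(x,1+\kappa/\sqrt d\big)\le\mathbb E\,X_T^-(x,\kappa)+o(1),$$
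*where $X^-$ refers to the network with one node fewer.*

**Proof.** Take $\eta=1/T$ and $h=H\delta_x$. Extend $m(\lambda)$ from $[-2,2]$ to a continuous periodic function $\omega$ of modulus one on $\mathbb R$. We first show that, in probability,
$$\frac\eta\pi\int\|R\delta_x+\omega(\lambda)R^{(x)}h\|^2\,d\lambda\to0 .\tag{S13}$$

By Lemma 4 and (S9), there is a random set $I\subset[-2,2]$ on which $R_{xx}=\omega+o(1)$ and which carries $1-o(1)$ of the mass $\frac\eta\pi\|R\delta_x\|^2d\lambda$. By (S3), the vector in (S13) equals $(1-\omega/R_{xx})R\delta_x+\omega\delta_x$. So the integral over $I$ is $o(1)$.

It follows that $I$ also carries $1-o(1)$ of the mass $\frac\eta\pi\|R^{(x)}h\|^2d\lambda$, whose total is $\|h\|^2=1+o(1)$. Both vectors are thus negligible outside $I$, which proves (S13).

By the spectral theorem and uniform continuity, we may replace $\omega(\lambda)$ in (S13) by the unitary matrix $\omega(H^{(x)})$. Plancherel then gives
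$$\frac1T\int_0^T\|U_t\delta_x+\omega(H^{(x)})U^{(x)}_th\|^2\,dt\to0 .$$

Let $\rho$ be the average of $U^{(x)}_thh^*U^{(x)*}_t$ over $[0,T]$. It satisfies $\|[e^{isH^{(x)}},\rho]\|_{\rm tr}\le2|s|\,\|h\|^2/T$. Approximating $\omega$ uniformly by trigonometric polynomials, we see that conjugation by $\omega(H^{(x)})$ changes $\rho$ by $o(1)$ in trace norm. Replacing $h$ by $\hat h$ and $T$ by $T(G^{(x)})$ also costs $o(1)$ in probability. Hence
$$\sum_y\big|P_T(x,y)-\langle\hat h,\sigma^{(x)}_y\hat h\rangle\big|\to0 .$$
By (S5) and (S9), the off-diagonal terms have total expected modulus $o(1)$. We conclude that, in probability,
$$\sum_y\Big|P_T(x,y)-\sum_w\hat h_w^2\,P_T^{(x)}(w,y)\Big|\to0 .$$

Split $P_T^{(x)}(w,y)$ into its minimum with $\kappa/n$ and the excess. The excesses contribute expected total mass at most $\mathbb EX_T^-(x,\kappa)$.

For each $y$, the minima contribute a sum $Z_y$ with conditional mean at most $1/n$ and conditional variance at most $\kappa/(dn^2)$. Since $(t-b)_+\le t^2/4b$ for $b>0$,
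$$\mathbb E\sum_y\Big(Z_y-\frac{1+\kappa/\sqrt d}n\Big)_+\le\frac1{4\sqrt d}.$$
This proves the lemma. ∎

Fix an integer $k\ge1$. Starting from $\kappa=d^k$, a total of $2k+1$ applications of the lemma reduces the threshold to $1+o(1)$. Also $\Delta_T(x)\le X_T(x,\kappa)+\kappa-1$. So, for $T$ as in Lemma 10,
$$\mathbb E\,D(T)\le\mathbb E\,X'_T(x,d^k)+o(1),\tag{S14}$$
where $X'$ refers to the network with $2k+1$ nodes deleted.

## V. Limiting distribution and quantum mixing time

**Lemma 11 (No revivals).** *If $T_n/L\to\infty$, then $\sup_{T_n\le T\le\infty}D(T)\to0$ in probability.*

**Proof.** We may assume $T_n\le n^{1/4}$.

*Step 1: one stable time.* Let $T\ge T_n$ be stable, with $T=o(n)$. Passing to a subsequence, either $L\to\infty$ or $L$ is bounded. In the first case, use (S14) with $k=8$ and Lemma 9(b). In the second case, use (S14) with $k\ge\sup_n L$, so that $X'_T(x,d^k)=0$. In both cases $\mathbb ED(T)\to0$.

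*Step 2: all times up to $n/K$, for any $K\to\infty$.* We select a bad time in a stable way by using a random threshold, a device familiar from differential privacy [16].

Isolating a node changes $H$ by a matrix of trace norm $2\|h\|$. By Duhamel's formula, the new propagator $U_t'$ satisfies
$$\|U_t-U_t'\|^2_{\rm HS}\le2\|U_t-U_t'\|_{\rm tr}\le4t\|h\| .$$
So deleting a node of degree at most $4d$ changes $D(T)$ by $O(\sqrt{T/n})$, for all $T\ge1$.

Fix $\epsilon>0$, and let $\vartheta$ be uniform on $[\epsilon,2\epsilon]$. Consider the grid of times $t_j=(1+\epsilon)^jT_n\le n/K$. Let $T$ be the first grid time with $D(t_j)>\vartheta$, or $T_n$ if there is none.

Deleting a fixed number of nodes changes $T$ with probability at most
$$o(1)+\frac C\epsilon\sum_j\sqrt{t_j/n}=o(1).$$
Thus $T$ is stable. By Step 1,
$$\mathbb P\big(\max_jD(t_j)>2\epsilon\big)\le\mathbb ED(T)/\epsilon\to0 .$$
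Equation (S1) covers the times between grid points.

*Step 3: later times, tested on rectangles.* Let $g$ be a function on the nodes with mean zero and $|g|\le1$. View it also as a diagonal matrix, and put $g_T=\frac1T\int_0^TU_t^*gU_t\,dt$. For $T_0=\sqrt n$, Step 2 gives
$$\|g_{T_0}\|^2_{\rm HS}=\int_0^{T_0}\frac{2t}{T_0^2}\langle g,P_tg\rangle\,dt\le2n\int_0^{T_0}\frac{2t}{T_0^2}D(t)\,dt=o(n).$$
Dividing $[0,T]$ into blocks of length $T_0$ shows that $\|g_T\|_{\rm HS}\le\|g_{T_0}\|_{\rm HS}+\sqrt n\,T_0/T$.

Apply this to $g=\mathbf 1_{S'}-|S'|/n$. We obtain a deterministic $\beta\to0$ such that, with probability $1-o(1)$,
$$\Big|\sum_{x\in S,\,y\in S'}\Big(P_T(x,y)-\frac1n\Big)\Big|\le\beta n\qquad\text{for all }S,S'\text{ and all }T\ge n^{3/4}.\tag{S15}$$

*Step 4: from rectangles to total variation.* We use the weak regularity lemma of Frieze and Kannan [17] in the following form. For each $\delta>0$ there is $C_\delta$ such that every $n\times n$ matrix $\Sigma$ with entries in $[-1,1]$ can be written as $\Sigma_1+\Sigma_2$, where

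- $\Sigma_1$ has entries in $[-1,1]$ and is constant on each part of a partition into at most $C_\delta$ rectangles;
- $\Sigma_2$ has operator norm at most $\delta n$.

The usual statement bounds the cut norm of $\Sigma_2$. It implies this one because $\|\Sigma_2\|^4\le\operatorname{tr}(\Sigma_2\Sigma_2^{\mathsf T})^2\le Cn^2\|\Sigma_2\|_{\rm cut}$.

Let $K\to\infty$ so slowly that $K\le n^{1/4}$ and $C_\delta\beta\to0$ for $\delta=K^{-3}$. For $T\ge n/K$, take $M$ from Lemma 8 with $\eta=K^2/n$, and let $\Sigma(x,y)$ be the sign of $P_T(x,y)-1/n$.

Use (S15) for $\Sigma_1$. For $\Sigma_2$, whose entries are bounded by $2$, replace $P_T$ by $M$ and use the duality of the trace and operator norms. Uniformly in $T\ge n/K$,
$$2D(T)=\frac1n\sum_{x,y}\Big(P_T(x,y)-\frac1n\Big)\Sigma(x,y)\le C_\delta\beta+(\|M\|_{\rm tr}+1)\delta+o(1)=o(1).$$
Letting $T\to\infty$ covers the limiting distribution. Step 2 with the same $K$ covers the remaining times. ∎

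**Proof of Theorem 1.** Let $T=\tau L$ with $\tau$ fixed. Lemma 9(a) gives $\Delta_T(x)\ge X_T(x,d^8)=F(1/\tau)+o(1)$ in probability. Together with (S14), it also gives $\mathbb E\Delta_T(x)\le F(1/\tau)+o(1)$. Hence
$$\mathbb E|\Delta_T(x)-F(1/\tau)|\to0 .$$
By (S1), the convergence claimed in the theorem holds uniformly on $[L/2,\tau L]$ for every fixed $\tau$. It therefore holds on $[L/2,\tau_nL]$ for some $\tau_n\to\infty$. Lemma 11 covers all later times.

The formula for $T_{\rm mix}$ follows because $D(\infty)\to0$ and $F$ is continuous and strictly increasing on $[0,2]$. ∎

**Proof of Theorem 3.** Lemma 11 holds for every sequence $T_n\gg L$. This gives $D(\infty)\to0$ and shows that $T_{\rm mix}/L$ is bounded in probability.

Along subsequences with $L\to\infty$, the lower bound follows from Theorem 1. When $L$ is bounded, use $P_T(x,x)\ge1-T^2\deg x/d$ at a small constant $T$. ∎

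**Proof of Theorem 2.** We use the relabelling idea of [12, 15]. Put $a_x=|\psi_x|^2$. The law of $G$ is invariant under relabelling, so we may move the entry $\psi_x$ to the node $\pi x$, where $\pi$ is an independent uniform permutation.

*Removal of the phases.* Let $\psi'$ be $\psi$ minus its mean, so that $\|\psi-\psi'\|=o(1)$. Expand the second moment over $\pi$ of the off-diagonal part of $\langle\psi',\sigma_y\psi'\rangle$.

Because $\sum_x\psi'_x=0$, a term with $k\in\{2,3,4\}$ distinct indices has coefficient $O(n^{-k})$. By Cauchy–Schwarz, the corresponding products of entries of $\sigma_y$ have total modulus $O(n^{k-2}\|\sigma_y\|_{\rm HS}^2)$. The second moment is therefore $O(\|\sigma_y\|^2_{\rm HS}/n^2)$.

By (S9), the time-averaged distribution from $\psi$ is within $o(1)$, in expected $\ell^1$ distance, of the mixture
$$\bar P(y)=\sum_xa_xP_T(\pi x,y).$$
Write $\bar\Delta$ for the distance of $\bar P$ from uniform.

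*Distance of the mixture.* It suffices to consider deterministic sequences with $T/L\to\tau\in[1/2,\infty]$. If $\tau=\infty$, convexity and Lemma 11 give $\mathbb E\bar\Delta\to0$. The sum in the theorem also tends to zero, since $L_x\le L$.

If $\tau<\infty$, then Lemma 9(a), Theorem 1, (S1) and monotonicity in $\kappa$ give
$$\sup_{\kappa\ge1}\ \mathbb E\,\Big|X_T(x,\kappa)-F\Big(\frac{L-\log_d\kappa}T\Big)\Big|\to0 .\tag{S16}$$

For the lower bound, consider the union, over $x$ with $a_x>0$, of the sets $\{y:P_T(\pi x,y)>d/(na_x)\}$. It has at most $n/d$ nodes. Therefore
$$\bar\Delta\ge\sum_xa_xX_T(\pi x,d/a_x)-1/d .$$

For the upper bound, put $\kappa_x=\max(1,1/(da_x))$ and
$$c_y(x,w)=a_x\min\big(P_T(w,y),\kappa_x/n\big).$$
Each term $c_y(x,\pi x)$ with $\kappa_x=1$ is at most $a_x/n$. Each of the other terms has mean at most $a_x/n$ over $\pi$. By Hoeffding's variance formula for permutation sums [18], the sum of these other terms has variance at most
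$$\frac1{n-1}\sum_{x:\kappa_x>1}\sum_wc_y(x,w)^2\le\frac1{dn(n-1)} .$$
Summing over $y$, we obtain
$$\bar\Delta\le\sum_xa_xX_T(\pi x,\kappa_x)+\mathcal E,\qquad \mathbb E|\mathcal E|=O(d^{-1/2}).$$

Both thresholds, $\kappa=d/a_x$ and $\kappa=\kappa_x$, satisfy $L-\log_d\kappa=L_x+O(1)$. Since $T\to\infty$ and $F$ is Lipschitz, (S16) completes the proof. ∎
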